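# Chebyshev–Tucker approximation of canonical tensors: the optimal error factor at fixed rank and under moderate oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev–Tucker (ChebTuck) method of Benner, Khoromskij, Khoromskaia and Sun converts a canonical (CP) tensor of order $d$ on a fine grid into a polynomial with $m$ Chebyshev coefficients per variable and small Tucker rank. Their entrywise error bound multiplies the singular value tails of the side matrices by $m^{d/2}$. We study the best possible factor for fixed $d\ge3$ under the same hypotheses: canonical vectors bounded by one, and univariate interpolation errors below $1/d$. A small change of the algorithm reduces the factor to $5\sqrt m$ at the same ranks. If each rank may grow by $s\ge4$, a randomized algorithm reduces it to $O_d(\sqrt{m\log m}/s)$ in expectation. For large $m$, no method improves the first order, and no method improves the second, including its logarithm, when $\log^2m\le s\le m^{1-\varepsilon}$ with $\varepsilon>0$ fixed. The factors are independent of the grid size and of the canonical rank.

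## 1. Introduction

Rank-structured tensor formats make it possible to compute with multivariate functions on grids that are far too large to store. Such functions often arrive in the canonical format with very many terms, as happens for the potential of a many-particle system [1]. The reduced higher order SVD (RHOSVD) [9] compresses this input to the Tucker format using only the SVDs of its side matrices. Its error is naturally controlled in the Frobenius norm, whereas function approximation calls for pointwise accuracy.

The ChebTuck method [2] first replaces each canonical vector by a Chebyshev interpolant with $m$ coefficients, and then applies the RHOSVD to the coefficients. The main error estimate for it, [2, Theorem 3.8], reads

$$
\operatorname{err}(\hat f,\mathbf F)\le \mathrm e\,\delta d\,\|\xi\|_1+m^{d/2}\,\|\xi\|_2\,\tau(\mathbf r). \tag{1.1}
$$

Here the error is the maximum over the grid, $\xi$ is the vector of canonical weights, $\delta$ is the univariate interpolation error, and $\tau(\mathbf r)$ is the sum of the singular value tails beyond the ranks $\mathbf r$. It is assumed that the canonical vectors are bounded by one and that $\delta d<1$. The factor $m^{d/2}$ comes from comparing norms on the full coefficient tensor.

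Maximum-norm estimates have also been obtained by other means. Dolgov, Kressner and Strössner [6, Lemma 1] pass from the Chebyshev nodes to the cube at a logarithmic cost, but they start from an entrywise error at the nodes. Srebro and Shraibman [15] and Udell and Townsend [16] use random embeddings to obtain entrywise matrix approximations whose error decays like the inverse square root of the rank. Budzinskiy [4] extends this to tensor trains, including CP input, and Che, Wei and Wu [5] recently studied entrywise Tucker ranks of polynomial coefficient tensors. For matrices, applying [15] to the residual of a truncated SVD already gives a rate $1/s$ in the additional rank $s$. For $d\ge3$, all unfoldings must be compressed simultaneously, and products of residuals from different modes have to be controlled. We know of no earlier improvement of the factor in (1.1), and of no lower bound for it.

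In this paper we study the smallest factor $K_d(m,s)$ that can replace $m^{d/2}$ in (1.1), under the same hypotheses, when the approximant may have ranks $r_\ell+s$. For fixed $d\ge3$, the main results are as follows.

- **Unchanged ranks.** Discarding the badly resolved terms before projection gives $K_d(m,0)\le5\sqrt m$.
- **Oversampled ranks.** For $s\ge4$, a randomized algorithm gives
$$K_d(m,s)\le C_d\,\frac{\sqrt{m\min\{s,\log m\}}}{s}.$$
In particular, $O(\sqrt{m\log m})$ additional basis vectors per mode make the factor independent of $m$.
- **Matching lower bounds.** We have $K_d(m,s)\ge c\sqrt m/(s+1)$ whenever $s+1\le c_0m$, with absolute constants $c,c_0>0$. For fixed $\varepsilon\in(0,1)$ and large $m$, the logarithm is also necessary:
$$K_d(m,s)\asymp\frac{\sqrt{m\log m}}{s}\qquad\text{for }\log^2m\le s\le m^{1-\varepsilon}.$$

The upper bound combines a Gaussian embedding, as in [15], with Maurey's sampling method [12]. Reducing the variance before sampling is an idea used by Makovoz [10]. The lower bound combines the counting of sign patterns [17] with the replacement of a linear function on the discrete cube by a function of small $L_1$ norm. The latter device comes from proofs of Pisier's inequality; see [8].

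Section 2 fixes the notation. Section 3 presents the algorithms with their error and complexity bounds. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. The Chebyshev–Tucker representation of CP input

Throughout, $d\ge3$, $m\ge2$ and $n\ge4$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise norms. Logarithms are natural.

Let $T(x)=(\cos(j\arccos x))_{j=0}^{m-1}$. We identify $c\in\mathbb R^m$ with the polynomial $c(x)=\langle c,T(x)\rangle$, so that

$$|c(x)|\le\sqrt m\,|c|,\qquad x\in[-1,1]. \tag{2.1}$$

Tensors in $(\mathbb R^m)^{\otimes d}$ are likewise identified with polynomials in $d$ variables. Such a polynomial is in *ChebTuck format with ranks at most* $(r_1,\dots,r_d)$ if it lies in $V_1\otimes\dots\otimes V_d$ for subspaces with $\dim V_\ell\le r_\ell$.

The input is a tensor

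$$\mathbf F=\sum_{k=1}^R\xi_k\,a_k^{(1)}\otimes\dots\otimes a_k^{(d)},\qquad \xi_k>0,\quad a_k^{(\ell)}\in\mathbb R^n,$$

regarded as a function on $\Omega_n^d$, where $\Omega_n=\{-1+2i/n:0\le i<n\}$. We put $\operatorname{err}(f,\mathbf F)=\max_{\Omega_n^d}|f-\mathbf F|$.

As in [2], let $q_k^{(\ell)}$ be the cubic spline interpolating $a_k^{(\ell)}$, and let $c_k^{(\ell)}\in\mathbb R^m$ be its interpolant at $m$ Chebyshev points. To be definite, we use not-a-knot end conditions and continue the last cubic piece to $x=1$. Set $\delta=\max_{k,\ell}\|q_k^{(\ell)}-c_k^{(\ell)}\|_{L_\infty[-1,1]}$. Our standing hypothesis is that of [2]:

$$\|a_k^{(\ell)}\|_\infty\le1\ \text{ for all }k,\ell,\qquad \delta d<1. \tag{H}$$

It implies $|c_k^{(\ell)}(x)|\le1+\delta\le2$ on $\Omega_n$. Write $\mathbf c_k=\bigotimes_\ell c_k^{(\ell)}$ and $\tilde f=\sum_k\xi_k\mathbf c_k$. Expanding the products, as in [2, Lemma 3.4], gives

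$$\operatorname{err}(\tilde f,\mathbf F)\le\big((1+\delta)^d-1\big)\|\xi\|_1\le\Delta:=\mathrm e\,\delta d\,\|\xi\|_1. \tag{2.2}$$

Let $\sigma_j^{(\ell)}$ be the singular values of the side matrix $[c_1^{(\ell)},\dots,c_R^{(\ell)}]$. For $r_\ell\le\min\{m,R\}$, let $P_\ell$ be the orthogonal projector onto its $r_\ell$ leading left singular vectors. Define

$$\tau(\mathbf r)=\sum_{\ell=1}^d\Big(\sum_{j>r_\ell}(\sigma_j^{(\ell)})^2\Big)^{1/2},\qquad e_k^{(\ell)}=(I-P_\ell)c_k^{(\ell)},\qquad \eta_k=\sqrt m\sum_{\ell=1}^d|e_k^{(\ell)}|.$$

The Cauchy–Schwarz inequality gives

$$S:=\sum_k\xi_k\eta_k\le\sqrt m\,\|\xi\|_2\,\tau(\mathbf r). \tag{2.3}$$

**Definition 2.1.** For an integer $s\ge0$, let $K_d(m,s)$ be the infimum of all $K\ge0$ with the following property. For all $n,R,\mathbf r$ and every input satisfying (H), some $\hat f$ in ChebTuck format with ranks at most $r_\ell+s$ satisfies

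$$\operatorname{err}(\hat f,\mathbf F)\le\Delta+K\,\|\xi\|_2\,\tau(\mathbf r).$$

## 3. Numerical methods for ChebTuck approximation in the maximum norm

In this section, $C$ denotes constants depending only on $d$.

### 3.1. The algorithms

An orthogonal projection can increase the uniform norm of a polynomial by a factor of order $\sqrt m$, and this can happen in all modes at once. The first algorithm removes the terms for which it might happen.

**Algorithm 3.1 (unchanged ranks).** Compute $c_k^{(\ell)}$, $P_\ell$ and $\eta_k$, and return

$$\hat f=\sum_{k:\ \eta_k\le1}\xi_k\bigotimes_{\ell=1}^dP_\ell c_k^{(\ell)}.$$

The second algorithm makes the residuals pointwise small by a Gaussian embedding, and corrects what is left by sampling a few terms.

**Algorithm 3.2 (oversampled ranks).** Given $s\ge4$, put $b=\lfloor s/4\rfloor$. If $S=0$, return $\tilde f$. Otherwise proceed as follows.

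1. Set $\pi_k=\xi_k\eta_k/S$ and $u_k^{(\ell)}=\sqrt m\,e_k^{(\ell)}/\eta_k$, with $u_k^{(\ell)}=0$ if $\eta_k=0$. Let $G_\ell=\sum_k\pi_ku_k^{(\ell)}u_k^{(\ell)\top}$.
2. Order the nonzero eigenvalues of $G_\ell$ decreasingly. Let $H_\ell$ and $Q_\ell$ be the orthogonal projectors onto the eigenvectors with indices $1,\dots,b$ and $b+1,\dots,b^{d+1}$, respectively, as far as these exist. Put $J_\ell=I-H_\ell-Q_\ell$.
3. Draw standard Gaussian matrices $\Gamma_\ell\in\mathbb R^{b\times m}$. Put $\Pi_\ell=b^{-1}Q_\ell\Gamma_\ell^\top\Gamma_\ell Q_\ell$, $A_\ell=Q_\ell-\Pi_\ell$, and
$$p_k^{(\ell)}=c_k^{(\ell)}-A_\ell e_k^{(\ell)},\qquad \bar p_k^{(\ell)}=p_k^{(\ell)}-J_\ell e_k^{(\ell)}.$$
Let $\mathbf p_k$ and $\bar{\mathbf p}_k$ be the corresponding tensor products.
4. Set $\chi_k=1$ if $\eta_k\le\sqrt b$, and $\chi_k=0$ otherwise. Put $\mathbf X_k=(\mathbf c_k-\chi_k\mathbf p_k)/\eta_k$, with $\mathbf X_k=0$ if $\eta_k=0$.
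5. Draw $k_1,\dots,k_b$ from the distribution $\pi$, independently of each other and of the $\Gamma_\ell$. Return
$$\hat f=\sum_k\chi_k\xi_k\bar{\mathbf p}_k+\frac Sb\sum_{i=1}^b\mathbf X_{k_i}.$$

Since $\bar p_k^{(\ell)}=P_\ell c_k^{(\ell)}+(H_\ell+\Pi_\ell)e_k^{(\ell)}$, the first sum has ranks at most $r_\ell+2b$. The second has at most $2b$ rank-one terms. The output therefore has ranks at most $r_\ell+s$.

### 3.2. Error bounds

#### 3.2.1. Unchanged ranks

**Proposition 3.1.** *Under (H), the output of Algorithm 3.1 has ranks at most $\mathbf r$ and satisfies*

$$\operatorname{err}(\hat f,\mathbf F)\le\Delta+5S\le\Delta+5\sqrt m\,\|\xi\|_2\,\tau(\mathbf r).$$

*Proof.* Suppose that $\eta_k\le1$. By (2.1), at every grid point,

$$\Big|\mathbf c_k-\bigotimes_\ell P_\ell c_k^{(\ell)}\Big|\le\prod_\ell\big(1+\delta+\sqrt m\,|e_k^{(\ell)}|\big)-(1+\delta)^d\le(1+\delta)^d(\mathrm e^{\eta_k}-1)\le\mathrm e(\mathrm e-1)\eta_k.$$

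If $\eta_k>1$, the omitted product is at most $(1+\delta)^d\le\mathrm e\eta_k$ in modulus on the grid. Sum with the weights $\xi_k$, and use $\mathrm e(\mathrm e-1)<5$, (2.2) and (2.3). ∎

**Remark 3.2.** If $\sqrt m\,\tau(\mathbf r)\le1$, no term is discarded, and Proposition 3.1 applies to the original algorithm of [2]. For the values $d=3$ and $m=129$ used there for many-particle potentials, the factor then drops from about $1465$ to less than $57$.

Without such a condition, the algorithm has to be changed. Let $o\in\mathbb R^m$ be the constant polynomial $1$, and let $v$ be the unit vector in the direction of $o+T(-1)/\sqrt m$. Sample on the grid the term $o^{\otimes d}$ with weight $1$, together with $L$ copies of $(v/\sqrt m)^{\otimes d}$ with weights $L^{-2}$. Take $r_\ell=1$, and let first $n$ and then $L$ tend to infinity. In the limit, $P_\ell=vv^\top$, $\|\xi\|_2=1$ and $\tau(\mathbf r)\le d$. At $(-1,\dots,-1)$, the input tends to $1$, while the plain RHOSVD tends to $((1+\sqrt m)/2)^d$.

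#### 3.2.2. Oversampled ranks

The first lemma removes the grid size from the estimates.

**Lemma 3.3.** *There is a set $\Omega'\subset\Omega_n$ of at most $8m^2$ points such that $\max_{\Omega_n}|c(x)|\le2\max_{\Omega'}|c(x)|$ for all $c\in\mathbb R^m$.*

*Proof.* If $n\le8m^2$, take $\Omega'=\Omega_n$. Otherwise take every $j$th point, starting at $-1$, where $j=\lfloor n/(4m^2)\rfloor\ge n/(8m^2)$. Every point of $[-1,1]$ is then within $1/(2m^2)$ of $\Omega'$. Markov's inequality $\|c'\|_{L_\infty}\le m^2\|c\|_{L_\infty}$ gives $\|c\|_{L_\infty}\le\max_{\Omega'}|c(x)|+\frac12\|c\|_{L_\infty}$. ∎

The next lemma controls high moments of the embedded residuals, uniformly on the interval and with a bound independent of $m$.

**Lemma 3.4.** *Let $Q$ be an orthogonal projector on $\mathbb R^m$ of rank at most $b^{d+1}$, and let $A=Q-b^{-1}Q\Gamma^\top\Gamma Q$ with $\Gamma\in\mathbb R^{b\times m}$ standard Gaussian. Let $v_j\in\operatorname{ran}Q$ be finitely many vectors with $|v_j|\le1$, let $\omega_j$ be probability weights, and put $\lambda=\|\sum_j\omega_jv_jv_j^\top\|$. Then*

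$$\mathbb E\sup_{|x|\le1}\sum_j\omega_j\Big|\sqrt{b/m}\,(Av_j)(x)\Big|^{2d}\le C\big(1+\lambda\log^{2d}(2b)\big).$$

*Proof.* Put $q=2d$ and $p=q+\log b$. The seminorm $N(w)=(\sum_j\omega_j|\langle v_j,w\rangle|^q)^{1/q}$ satisfies $N(w)\le\lambda^{1/q}|w|$.

Fix a nonzero $w\in\operatorname{ran}Q$ and let $g=\Gamma w/|w|$. The restriction of $\Gamma$ to $w^\perp$ is independent of $g$. Hence

$$Aw=\Big(1-\frac{|g|^2}b\Big)w-\frac{|w|\,|g|}b\,\gamma,$$

where $\gamma$ is standard Gaussian in $\operatorname{ran}Q\cap w^\perp$ and independent of $g$. We have $\mathbb EN(\gamma)\le(\mathbb EN(\gamma)^q)^{1/q}\le\sqrt q$. Gaussian concentration and the usual chi-square moment bound (see [3]) give

$$\|N(\gamma)\|_{L_p}\le\sqrt q+C\sqrt p\,\lambda^{1/q},\qquad \big\||g|\big\|_{L_p}\le C\sqrt b,\qquad \big\||g|^2-b\big\|_{L_p}\le Cp\sqrt b,$$

where we used $p\le Cb$. It follows that

$$\big\|\sqrt b\,N(Aw)\big\|_{L_p}\le C|w|\,(1+p\lambda^{1/q}). \tag{3.1}$$

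Now let $w(x)=QT(x)/\sqrt m$, so that $|w(x)|\le1$. The sum in the statement equals $(\sqrt b\,N(Aw(x)))^q$. Let $x_1,\dots,x_{2m}$ be the zeros of the Chebyshev polynomial of degree $2m$. By the Ehlich–Zeller inequality [7], the uniform norm of a polynomial of degree less than $m$ is at most $\sqrt2$ times its largest modulus at these points. The same holds for $N(Aw(x))$, which is a supremum of moduli of such polynomials.

Discrete orthogonality gives $\sum_iT(x_i)T(x_i)^\top\preceq2mI$, and so

$$\sum_i|w(x_i)|^p\le\sum_i|w(x_i)|^2\le2b^{d+1}.$$

Bound the $p$th power of the maximum over the $x_i$ by the sum of the $p$th powers, and apply (3.1). Since $(2b^{d+1})^{1/p}\le C$, we obtain

$$\Big\|\sup_x\sqrt b\,N(Aw(x))\Big\|_{L_p}\le C(1+p\lambda^{1/q}).$$

The claim follows because $q\le p\le C\log(2b)$. ∎

For the quantities in Algorithm 3.2, define

$$\zeta_k^{(\ell)}(x)=\sqrt{b/m}\,\big|(A_\ell u_k^{(\ell)})(x)\big|,\qquad \Theta_k(\mathbf x)=\prod_{\ell=1}^d\big(2+\zeta_k^{(\ell)}(x_\ell)\big).$$

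Since $|u_k^{(\ell)}|\le1$, we have $\operatorname{tr}G_\ell\le1$. The $j$th eigenvalue of $G_\ell$ is thus at most $1/j$, and

$$\|Q_\ell G_\ell Q_\ell\|\le b^{-1},\qquad\|J_\ell G_\ell J_\ell\|\le b^{-(d+1)}. \tag{3.2}$$

**Corollary 3.5.** *With suprema taken over $[-1,1]^d$,*

$$\mathbb E\sup_{\mathbf x}\sum_k\pi_k\Theta_k(\mathbf x)^2\le C,\qquad\mathbb E\sup_{\mathbf x}\frac1b\sum_{i=1}^b\Theta_{k_i}(\mathbf x)^2\le C.$$

*Proof.* The arithmetic–geometric mean inequality gives $\Theta_k^2\le C(1+\sum_\ell(\zeta_k^{(\ell)})^{2d})$. For the first bound, apply Lemma 3.4 to the vectors $Q_\ell u_k^{(\ell)}$ with weights $\pi_k$. Here $\lambda\le1/b$ by (3.2).

For the second, condition on the indices and apply the lemma to the sampled vectors with weights $1/b$. Their second moment matrix $\hat G$ is an average of $b$ independent matrices with mean $Q_\ell G_\ell Q_\ell$ and Frobenius norm at most one. Thus $\mathbb E\|\hat G-Q_\ell G_\ell Q_\ell\|_F^2\le1/b$, and $\mathbb E\lambda\le2/\sqrt b$. Both claims follow from $b^{-1/2}\log^{2d}(2b)\le C$. ∎

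**Theorem 3.6.** *Assume (H) and $s\ge4$. The output of Algorithm 3.2 has ranks at most $r_\ell+s$ and satisfies*

$$\mathbb E\operatorname{err}(\hat f,\mathbf F)\le\Delta+C_d\frac{\sqrt{\min\{s,\log m\}}}{s}\,S\le\Delta+C_d\frac{\sqrt{m\min\{s,\log m\}}}{s}\,\|\xi\|_2\,\tau(\mathbf r).$$

*Proof.* We may assume $S>0$. By construction, $\tilde f-\hat f=E_1+S\,E_2$, where

$$E_1=\sum_k\chi_k\xi_k(\mathbf p_k-\bar{\mathbf p}_k),\qquad E_2=\sum_k\pi_k\mathbf X_k-\frac1b\sum_{i=1}^b\mathbf X_{k_i}.$$

All pointwise estimates below are on the grid. Note that $|(A_\ell e_k^{(\ell)})(x)|=\eta_k\zeta_k^{(\ell)}(x)/\sqrt b$.

*The term $E_1$.* If $\chi_k=1$, then $|p_k^{(\ell)}(x)|\le2+\zeta_k^{(\ell)}(x)$ and $|(J_\ell e_k^{(\ell)})(x)|\le\eta_k\le\sqrt b$. Both $|p_k^{(\ell)}(x)|$ and $|\bar p_k^{(\ell)}(x)|$ are therefore at most $2\sqrt b\,(2+\zeta_k^{(\ell)}(x))$. Replacing one factor at a time gives

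$$|E_1(\mathbf x)|\le S\,(2\sqrt b)^{d-1}\sum_\ell\sum_k\pi_k\Theta_k(\mathbf x)\,\frac{|(J_\ell u_k^{(\ell)})(x_\ell)|}{\sqrt m}.$$

By (3.2), $\sum_k\pi_k|(J_\ell u_k^{(\ell)})(x)|^2/m\le b^{-(d+1)}$. The Cauchy–Schwarz inequality and Corollary 3.5 yield

$$\mathbb E\max_{\Omega_n^d}|E_1|\le CS\,b^{(d-1)/2}\,b^{-(d+1)/2}=CS/b. \tag{3.3}$$

*The term $E_2$.* We claim that

$$|\mathbf X_k(\mathbf x)|\le\Theta_k(\mathbf x)/\sqrt b. \tag{3.4}$$

If $\chi_k=0$, this follows from $|\mathbf c_k(\mathbf x)|\le2^d$ and $\eta_k>\sqrt b$. If $\beta:=\eta_k/\sqrt b\in(0,1]$, then

$$\eta_k|\mathbf X_k(\mathbf x)|\le\prod_\ell\big(2+\beta\zeta_k^{(\ell)}(x_\ell)\big)-2^d\le\beta\,\Theta_k(\mathbf x).$$

The case $\eta_k=0$ is trivial, so (3.4) holds.

Apply Lemma 3.3 in each variable of the polynomial $E_2$. Then symmetrize, conditionally on the $\Gamma_\ell$, with independent random signs $\epsilon_i$. This gives

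$$\mathbb E\max_{\Omega_n^d}|E_2|\le\frac{2^{d+1}}b\,\mathbb E\max_{\mathbf x\in(\Omega')^d}\Big|\sum_{i=1}^b\epsilon_i\mathbf X_{k_i}(\mathbf x)\Big|.$$

The expected largest modulus of $L$ Rademacher sums with $b$ terms is at most $\sqrt{\min\{b,2\log(2L)\}}$ times the largest Euclidean norm of their coefficient vectors. Here $L\le(8m^2)^d$. By (3.4) and Corollary 3.5, the expectation of that largest norm is at most $C$. Hence

$$\mathbb E\max_{\Omega_n^d}|E_2|\le C\sqrt{\min\{b,\log m\}}\,/\,b.$$

Combine this with (3.3), (2.2), (2.3) and $s/8\le b\le s/4$. ∎

**Remark 3.7.** Oversampling pays off when the singular values decay slowly. If $\tau(r,\dots,r)=O(r^{-\beta})$, the truncation term in (1.1) at rank $2r$ is $O(\|\xi\|_2\,m^{d/2}r^{-\beta})$. Theorem 3.6 with $s=r$ gives $O(\|\xi\|_2\sqrt{m\log m}\;r^{-\beta-1})$ at the same rank, a gain of one order in $r$. Under fast geometric decay, it is better to increase $\mathbf r$ in Algorithm 3.1.

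### 3.3. Complexity bounds

**Proposition 3.8.** *Let $d$ be fixed, $r=\max_\ell r_\ell$, and $r+s\le\min\{m,R\}$. Algorithm 3.1 (with $s=0$) and Algorithm 3.2 produce an orthogonal Tucker representation in*

$$O\big(nR+mR\log m+mR\min\{m,R\}+R(r+s)^d\big)$$

*operations.*

*Proof.* The first two terms account for the splines and the cosine transforms. The projectors come from at most two SVDs of $m\times R$ matrices per mode. Applying them and $\Gamma_\ell$ in factored form costs $O(mR\min\{m,R\})$. The same bound covers orthonormalizing the at most $r+s$ spanning vectors of each mode and expressing all factors in the new basis. The core is then a sum of at most $R+s$ rank-one tensors, each with at most $(r+s)^d$ entries. ∎

This is the order of cost of the method in [2] at rank $r+s$.

## 4. Lower bounds

In this section, $c$ and $C$ denote positive absolute constants. We first construct a discrete tensor that is far from all tensors of small Tucker rank. We then embed it in a ChebTuck input with small singular value tails.

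### 4.1. A tensor that resists low-rank approximation

The first lemma is the standard counting argument for the rigidity of random sign matrices; see [11] for related results.

**Lemma 4.1.** *Let $\nu=200(s+1)$. There is $B\in\{\pm1\}^{\nu\times\nu}$ such that $\sum_{i,k}|B_{ik}-L_{ik}|\ge\nu^2/4$ for every matrix $L$ of rank at most $s$.*

*Proof.* By Warren's theorem [17], $N$ real quadratic polynomials in $v\le N$ variables have at most $(8\mathrm eN/v)^v$ sign patterns without zeros. Take $N=\nu^2$ and $v=2\nu(s+1)=\nu^2/100$. Matrices of rank at most $s+1$ without zero entries then have at most $(800\mathrm e)^{\nu^2/100}<\mathrm e^{\nu^2/8}$ sign patterns.

By Hoeffding's inequality, a uniform sign matrix differs from a fixed pattern in fewer than $\nu^2/4$ places with probability at most $\mathrm e^{-\nu^2/8}$. Some $B$ therefore differs from each of these patterns in at least $\nu^2/4$ places. Apply this to $L+t\mathbf 1\mathbf 1^\top$ and let $t\downarrow0$. ∎

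We use two further known results.

**(R)** For independent, identically distributed vectors $w_1,\dots,w_M$ in a finite-dimensional Hilbert space, with $M\ge2$,

$$\mathbb E\Big\|\sum_iw_i\otimes w_i\Big\|\le2M\,\|\mathbb E\,w_1\otimes w_1\|+C\log M\;\mathbb E\max_i|w_i|^2.$$

This follows by symmetrization and Young's inequality from Rudelson's bound [14],
$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_iw_i\otimes w_i\Big\|\le C\sqrt{\log M}\,\max_i|w_i|\,\Big\|\sum_iw_i\otimes w_i\Big\|^{1/2}.$$

**(B)** Let $f$ be a function on a discrete cube with the uniform measure, and let $y^{(i)}$ denote $y$ with its $i$th sign reversed. If $\sum_i(f(y)-f(y^{(i)}))_+^2\le V$ for all $y$, then $\mathbb P(f>\mathbb Ef+u)\le\mathrm e^{-u^2/V}$ for $u>0$ [3, Theorem 5.3].

Call $\alpha$ *admissible* for $(\nu,M)$ if either $\alpha=1$, or

$$1\le\alpha\le\nu^{1/4}\quad\text{and}\quad\mathrm e^{10\alpha^2}\nu\log M\le M. \tag{4.1}$$

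The next lemma improves Bessel's inequality by the factor $\alpha$ for bounded matrices of low rank. It is the source of the logarithm in the lower bound.

**Lemma 4.2.** *Let $M\ge64\nu$ and let $\alpha$ be admissible. There are $Y,Z\in\{\pm1\}^{M\times\nu}$, with columns $y_k$ and $z_k$, such that:*

1. *the matrix $W=\big(M^{-2}\langle y_j,y_k\rangle\langle z_j,z_k\rangle\big)_{j,k}$ satisfies $\|W-I\|_F\le1/8$;*
2. *every $A\in\mathbb R^{M\times M}$ of rank at most $4\nu$ satisfies*
$$M^{-2}\sum_{k=1}^\nu|y_k^\top Az_k|\le\frac{C\sqrt\nu}{\alpha}\,\|A\|_{\max}.$$

*Proof.* Choose $Y$ and $Z$ independently and uniformly. Then $\mathbb E\|W-I\|_F^2\le\nu^2/M^2$, so item 1 holds with probability at least $63/64$.

The matrices $y_kz_k^\top/M$ have Gram matrix $W$. Item 1 thus implies $\sum_k(y_k^\top Az_k/M)^2\le\frac98M^2\|A\|_{\max}^2$, which gives item 2 for $\alpha=1$. From now on assume (4.1).

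*Step 1: a substitute for the linear function.* Let $h=\nu^{-1/2}$ and $t(v)=h\sum_kv_k$, where $v$ is uniform on $\{\pm1\}^\nu$. Define

$$\varphi(t)=\frac{\mathrm e^{\alpha t}}{\cosh^\nu(\alpha h)},\qquad\Lambda=4\mathrm e^{4\alpha^2},\qquad\psi=\frac{\varphi}{1+\varphi/\Lambda}.$$

The function $\psi$ is a scaled logistic function, and

$$0<\psi\le\min\{\varphi,\Lambda\},\qquad|\psi'|\le\alpha\psi,\qquad|\psi''|\le\alpha^2\psi. \tag{4.2}$$

We have $\mathbb E\varphi=1$ and $\mathbb E\,t\varphi=\tanh(\alpha h)/h\in[3\alpha/4,\alpha]$, since $\alpha h\le1$. Moreover, $0\le\varphi-\psi\le\varphi^2/\Lambda$ and $\mathbb E|t|\varphi^2\le(\mathbb E\varphi^4)^{1/2}\le\mathrm e^{4\alpha^2}$. Consequently,

$$\mu:=\mathbb E\psi\le1,\qquad\kappa:=\mathbb E\,t\psi\in[\alpha/2,2\alpha].$$

Put $\rho(t)=\psi(t)-\mu-\kappa t$. By symmetry, the Walsh coefficients of $\rho(t(v))$ of orders zero and one vanish.

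For a coefficient of order at least two, first average over two of its coordinates. This produces one quarter of a central second difference of $\psi$ with step $2h$. Its modulus is at most $h^2\sup|\psi''|$, the supremum being taken within distance $4h$ of $t(v)$. By (4.2), this is at most $h^2\alpha^2\mathrm e^{4\alpha h}\psi(t(v))$. Every Walsh coefficient is therefore bounded by $\mathrm e^4\alpha^2/\nu\le\mathrm e^4/\sqrt\nu$. Hence the operator $\mathcal K$ of convolution with $\rho(t(\cdot))$ on $L_2(\{\pm1\}^\nu)$ satisfies

$$\|\mathcal K\|\le C/\sqrt\nu. \tag{4.3}$$

*Step 2: restriction to the sampled points.* For $\omega\in\{\pm1\}^\nu$, put $U^\omega=hY\operatorname{diag}(\omega)Z^\top$ and $K^\omega=\rho(U^\omega)$, with $\rho$ applied entrywise. By (4.1),

$$\Lambda^2\log M\le16M/\nu,\qquad\alpha^4\Lambda^2\le16M/\nu. \tag{4.4}$$

Consider the functions $w_j(v)=\rho(h\sum_kv_kZ_{jk})$ for $j\le M$. They are independent elements of $L_2(\{\pm1\}^\nu)$ with norm at most $\Lambda$, and $\mathbb E\,w_j\otimes w_j=\mathcal K^2$. By (R), (4.3) and (4.4), their Gram matrix $\Sigma_Z$ satisfies $\mathbb E\|\Sigma_Z\|\le CM/\nu$. A random $M\times\nu$ sign matrix has expected norm at most $C\sqrt M$. Thus, with probability at least $0.9$,

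$$\|Y\|\le C\sqrt M,\qquad\|Z\|\le C\sqrt M,\qquad\|\Sigma_Z\|\le CM/\nu. \tag{4.5}$$

Fix $Z$ satisfying the last two bounds, and fix $\omega$. The rows of $K^\omega$ are independent and have second moment matrix $\Sigma_Z$. Their squared lengths are at most $2M\Lambda^2+2\kappa^2\|Z\|^2\le CM\Lambda^2$. A second application of (R), with (4.4), gives

$$\mathbb E_Y\|K^\omega\|^2\le CM^2/\nu. \tag{4.6}$$

*Step 3: uniformity in $\omega$.* Let $f(Y)=\|K^\omega\|=u^\top K^\omega u'$, with unit singular vectors $u,u'$. Reversing $Y_{ik}$ changes only row $i$. It replaces $t=U^\omega_{ij}$ by $t-2h\zeta$, where $\zeta=\omega_kY_{ik}Z_{jk}$. Write $\rho(t)-\rho(t-2h\zeta)=D_{ij}+D'_{ij}\zeta$, with

$$D_{ij}=\rho(t)-\frac{\rho(t+2h)+\rho(t-2h)}2,\qquad D'_{ij}=\frac{\rho(t+2h)-\rho(t-2h)}2.$$

These numbers do not depend on $k$. By (4.2), $|D_{ij}|\le2\alpha^2\Lambda/\nu$ and $|D'_{ij}|\le4\alpha\Lambda/\sqrt\nu$. Testing the modified matrix against the same $u,u'$, we find

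$$
\begin{aligned}
\sum_{i,k}\big(f(Y)-f(Y^{(ik)})\big)_+^2
&\le2\sum_iu_i^2\Big[\nu\Big(\sum_ju_j'D_{ij}\Big)^2+\sum_k\Big(\sum_ju_j'D'_{ij}Z_{jk}\Big)^2\Big]\\
&\le2\nu M\|D\|_{\max}^2+2\|Z\|^2\|D'\|_{\max}^2\\
&\le C\alpha^4\Lambda^2M/\nu\ \le\ CM^2/\nu^2.
\end{aligned}
$$

By (B) and (4.6), the bound $\|K^\omega\|\le CM/\sqrt\nu$ fails with probability at most $\mathrm e^{-4\nu}$. The union over all $\omega$ has probability at most $2^\nu\mathrm e^{-4\nu}<0.04$. We can therefore fix $Y,Z$ satisfying item 1, (4.5) and

$$\|K^\omega\|\le CM/\sqrt\nu\qquad\text{for all }\omega. \tag{4.7}$$

*Step 4: conclusion.* The entries of $\psi(U^\omega)$ are positive. By (4.5) and (4.7), their mean is at most

$$\mu+\big(\kappa\|U^\omega\|+\|K^\omega\|\big)/M\le1+C\alpha/\sqrt\nu\le C.$$

Given $A$, choose $\omega_k$ so that $\omega_k\,y_k^\top Az_k\ge0$. Then

$$\sum_k|y_k^\top Az_k|=\sqrt\nu\,\langle A,U^\omega\rangle=\frac{\sqrt\nu}\kappa\Big(\langle A,\psi(U^\omega)-\mu\mathbf 1\mathbf 1^\top\rangle-\langle A,K^\omega\rangle\Big).$$

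The first inner product is at most $CM^2\|A\|_{\max}$ in modulus. The nuclear norm of $A$ is at most $2\sqrt\nu\,M\|A\|_{\max}$, so (4.7) gives the same bound for the second. Item 2 follows from $\kappa\ge\alpha/2$. ∎

**Lemma 4.3.** *Let $\nu=200(s+1)$, $M\ge64\nu$, and let $\alpha$ be admissible. Take $Y,Z$ from Lemma 4.2, let $b_k$ be the columns of the matrix $B$ from Lemma 4.1, and put*

$$\mathbf E=\sum_{k=1}^\nu b_k\otimes y_k\otimes z_k.$$

*Every tensor $\mathbf G$ with mode-1 rank at most $s$ and mode-2 rank at most $3\nu$ satisfies $\|\mathbf E-\mathbf G\|_{\max}\ge c\,\alpha\sqrt\nu$.*

*Proof.* Each slice $A_i=(\mathbf E-\mathbf G)(i,:,:)$ has rank at most $4\nu$. The matrix with entries $D_{ik}=M^{-2}y_k^\top A_iz_k$ equals $BW-L$, where $L$ is the mode-1 unfolding of $\mathbf G$ multiplied on the right by a fixed matrix. In particular, $\operatorname{rank}L\le s$. Lemma 4.1 and item 1 of Lemma 4.2 give

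$$\sum_{i,k}|D_{ik}|\ge\nu^2/4-\nu\|B(W-I)\|_F\ge\nu^2/8.$$

By item 2, the same sum is at most $C\nu^{3/2}\alpha^{-1}\|\mathbf E-\mathbf G\|_{\max}$. ∎

### 4.2. Application to the ChebTuck format

**Theorem 4.4.** *There are absolute constants $c,c_0>0$ such that the following hold for every $d\ge3$.*

*(a) If $s+1\le c_0m$, then $K_d(m,s)\ge c\sqrt m/(s+1)$. In particular, $c\sqrt m\le K_d(m,0)\le5\sqrt m$ for $m\ge1/c_0$.*

*(b) For each $\varepsilon\in(0,1)$ there is $m_0(\varepsilon)$ such that, if $m\ge m_0(\varepsilon)$ and $\log^2m\le s\le m^{1-\varepsilon}$, then*

$$c\sqrt\varepsilon\;\frac{\sqrt{m\log m}}s\le K_d(m,s)\le C_d\,\frac{\sqrt{m\log m}}s.$$

*Proof.* The upper bounds follow from Proposition 3.1 and Theorem 3.6. Put $\nu=200(s+1)$, $M=\lfloor m/4\rfloor$ and $N=\lfloor m/2\rfloor$. We show that

$$K_d(m,s)\ge c\,\alpha\sqrt m/(s+1) \tag{4.8}$$

whenever $M\ge64\nu$ and $\alpha$ is admissible. Part (a) is the case $\alpha=1$. For part (b), take $\alpha^2=(\varepsilon/20)\log m$. Then $\alpha^4\le s\le\nu$, and $\mathrm e^{10\alpha^2}\nu\log M\le400\,m^{1-\varepsilon/2}\log m$. So $M\ge64\nu$ and (4.1) hold for large $m$.

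*Step 1: the discrete input.* Let $\mathbf D\in\mathbb R^{2\nu\times\nu\times2}$ have the identity matrix as its mode-1 unfolding. It is a sum of $2\nu$ products of coordinate vectors. For $0<\theta\le1$, let $\mathbf F_\theta\in\mathbb R^{N\times N\times N}$ be the block diagonal tensor $\mathbf D\oplus\theta\mathbf E$, padded with zeros.

We represent $\mathbf F_\theta$ by $R=3\nu$ terms of weight one, absorbing $\theta$ into the mode-1 vectors. All canonical vectors are bounded by one. In each of modes 2 and 3, they span a space of dimension at most $2\nu$. In mode 1, the last $\nu$ vectors form a matrix of Frobenius norm $\theta\nu$.

*Step 2: extension to polynomials.* Let $x_1,\dots,x_N$ be the zeros of the Chebyshev polynomial of degree $N$. The Hermite–Fejér basis polynomials $g_j$ for these nodes have degree at most $2N-1<m$ and satisfy

$$g_j(x_i)=\delta_{ij},\qquad g_j\ge0,\qquad\sum_jg_j=1$$

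on $[-1,1]$; see [13]. Gauss–Chebyshev quadrature gives $\int g_j\,d\varrho=1/N$ for the arcsine probability measure $\varrho$.

For $v\in\mathbb R^N$, put $\mathcal Hv=\sum_jv_jg_j$. This polynomial is bounded by $\|v\|_\infty$. By Parseval's identity and Jensen's inequality, its coefficient vector satisfies

$$|\mathcal Hv|^2\le2\int(\mathcal Hv)(x)^2\,d\varrho(x)\le2|v|^2/N.$$

Apply $\mathcal H$ to all canonical vectors, use the constant $1$ in modes $4,\dots,d$, and sample on $\Omega_n$. As $n\to\infty$, the cubic splines converge uniformly to these fixed polynomials. So do their Chebyshev interpolants, since interpolation at $m$ points is bounded and reproduces the polynomials. Hence $\delta\to0$, and (H) holds for large $n$. With $r_1=\dots=r_d=2\nu$, we have

$$\|\xi\|_2=\sqrt{3\nu},\qquad\lim_{n\to\infty}\tau(\mathbf r)\le\theta\nu\sqrt{2/N}.$$

Let $K>K_d(m,s)$, and take the approximant provided by Definition 2.1. Evaluate it at the grid points nearest to the $x_j$ in the first three modes, and at any fixed grid point in the other modes. For large $n$, this gives a tensor $\mathbf G_\theta$ with ranks at most $2\nu+s$ and

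$$\|\mathbf F_\theta-\mathbf G_\theta\|_{\max}\le\theta K',\qquad K':=3K\nu^{3/2}/\sqrt N.$$

*Step 3: the limit $\theta\to0$.* Let $\theta\mathbf G'_\theta$ be the block of $\mathbf G_\theta$ in the position of $\theta\mathbf E$. Then $\|\mathbf E-\mathbf G'_\theta\|_{\max}\le K'$, and $\mathbf G'_\theta$ has mode-2 rank at most $2\nu+s\le3\nu$. The mode-1 unfolding of $\mathbf G_\theta$ contains the submatrix

$$\begin{pmatrix}I_{2\nu}+O(\theta)&O(\theta)\\O(\theta)&\theta\,(\mathbf G'_\theta)_{(1)}\end{pmatrix},$$

whose rank is at most $2\nu+s$. For small $\theta$, the Schur complement $\theta\big((\mathbf G'_\theta)_{(1)}+O(\theta)\big)$ therefore has rank at most $s$.

Any limit point $\mathbf G$ of the bounded family $\mathbf G'_\theta$ as $\theta\to0$ thus satisfies the rank assumptions of Lemma 4.3, and $\|\mathbf E-\mathbf G\|_{\max}\le K'$. Hence $K'\ge c\,\alpha\sqrt\nu$, which proves (4.8). ∎

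**Remark 4.5.** These examples have equal weights, equal truncation ranks in all modes, and arbitrarily small tails. The lower bounds therefore persist for accurately resolved input, including the regime $\sqrt m\,\tau(\mathbf r)\le1$ of Remark 3.2.

## 5. Conclusions

Under the hypotheses of [2], the factor $m^{d/2}$ in the ChebTuck error bound can be replaced by $5\sqrt m$ at unchanged ranks, and by $C_d\sqrt{m\log m}/s$ with $s\ge4$ additional basis vectors per mode. Both algorithms work directly on the CP representation. For fixed $d\ge3$ and large $m$, the first order is optimal, and the second is optimal for $\log^2m\le s\le m^{1-\varepsilon}$.

For the other values with $s+1\le c_0m$, our upper and lower bounds differ by at most a factor $C_d\sqrt{\log m}$, and the exact order remains open. We have not optimized the constant $C_d$ or tested Algorithm 3.2 numerically.
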